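\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Acc}{\mathrm{Acc}}

\title{Sharpness-Aware Minimization Alone can be Exponentially Faster than Adversarial Training:\\ A Separation in a Convolutional Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharpness-Aware Minimization (SAM) has been proposed as a substitute for adversarial training (AT) that saves a constant factor in computation and gives up some robustness. We construct a task on which the saving is exponential and the robustness is nearly optimal. The label is a parity of robust features in $d$-dimensional patches. The model is a one-filter convolutional network, trained on the hinge loss with one example per step. All methods share the initialization (filter norm at most $1/10$), the layer-wise weight decay and an inverse-polynomial step size. After polynomially many steps, a random iterate of SAM has, with high probability, natural and robust accuracy $1-o(1)$ at any prescribed radius below the largest feasible one. AT with exact patch-wise attacks stays at chance robust accuracy or below for $e^d$ steps, under every adaptive schedule of radii up to $1.5$ times the feasible radius. We also prove an exponential lower bound for AT on any polynomially smooth architecture, for population gradient flow from a zero-output initialization and attacks that can erase the non-robust feature. The separation comes from a label-free term in the SAM update, which makes a feature robust before that feature helps to predict the label.
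\end{abstract}

\section{Introduction}
Sharpness-Aware Minimization (SAM)~\citep{foret} trains a model against perturbations of its weights, and Adversarial Training (AT)~\citep{madry} trains it against perturbations of its inputs. In per-example form, the two objectives are
\begin{equation}\label{eq:objectives}
\E\max_{\|\Delta\|\le\rho}\ell\big(yf_{\theta+\Delta}(x)\big)
\qquad\text{and}\qquad
\E\max_{\|\delta\|\le\epsilon}\ell\big(yf_{\theta}(x+\delta)\big).
\end{equation}
\citet{wei} discovered that SAM improves adversarial robustness although it never sees an adversarial example. They interpreted SAM as a milder form of AT, and supported this view with a linear model in which the radius of one method can be converted into the radius of the other. Accordingly, they treated the robustness of AT as a ceiling for SAM. They recommended SAM because it preserves natural accuracy and needs only two gradients per step.

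This comparison concerns the minimizers of the objectives and the cost of one step. For a nonlinear model, the cost of training also depends on how many steps are needed to find a robust feature at all. We therefore study two research questions (\textbf{RQs}):
\begin{itemize}
\item \textbf{RQ1}: Can SAM learn a robust feature that AT fails to learn, however its radius is tuned?
\item \textbf{RQ2}: Can the computational advantage of SAM exceed a constant factor?
\end{itemize}

We answer both questions positively with one construction. The input has $\Theta(d)$ patches, each holding a robust bit in an unknown direction. The label is the parity of these bits, and it is also revealed by a faint, non-robust feature. We train the same one-filter network by standard training (ST), AT and SAM, updating all its weights together. Table~\ref{tab} shows the outcome.

\begin{table}[h]
\centering
\caption{High-probability results in the model of Section~\ref{sec:model}, for a fixed $\epsilon<2$, the hyper-parameters~\eqref{eq:hyper} and an initial filter of norm at most $1/10$. Beyond radius $2$, no classifier does noticeably better than chance.}
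\label{tab}
\medskip
\begin{tabular}{l|l|l}
\toprule
Method & Iterates & Robust accuracy\\
\midrule
ST & all from step $d^{O(1)}$ to step $e^d$ & $0$ at radius $2/d$\\
AT (exact attacks, any radii in $[0,3]$) & all up to step $e^d$ & $\le\frac12+e^{-\Omega(d)}$ at radius $1/d$\\
SAM & a random one of the first $d^{O(1)}$ & $\ge 1-d^{-3}$ at radius $\epsilon$\\
\bottomrule
\end{tabular}
\end{table}

The reason is that a neuron can defeat an input adversary by ignoring its input, whereas a weight adversary can undo this defense. To resist weight perturbations, a sigmoid neuron has to saturate, and this drives it toward a direction in which the data have a gap. The effect needs no correlation between the neuron and the label.

Our contributions are as follows.
\begin{enumerate}
\item In this model, the usual two-gradient SAM update, with one example per step, learns an accurate and nearly optimally robust classifier in polynomial time (Theorem~\ref{thm:sam}). With the readout held at zero, it learns the robust feature for every label that is an even function of the bits (Theorem~\ref{thm:free}).
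\item On the same network, with the same small initialization and hyper-parameters, stochastic AT with exact patch-wise attacks of radius at most $3$ is trapped for $e^d$ steps (Theorem~\ref{thm:at}). This includes clean pre-training, warm-up and cyclic radii.
\item For population gradient flow from a zero-output initialization, AT needs exponential time on every polynomially smooth architecture and for most hidden directions, once the attack can erase the non-robust feature (Theorem~\ref{thm:any}).
\end{enumerate}

\section{Background and related work}
\subsection{Sharpness-aware minimization (SAM)}
To first order in $\rho$, SAM penalizes the norm of the weight gradient. \citet{wen} identify the resulting notions of sharpness, and \citet{andriushchenko} show that the penalty suppresses activations in ReLU networks. \citet{ma} relate the first-layer weight gradient to the input gradient. \citet{chen} prove that SAM can generalize where SGD memorizes noise, and \citet{springer} show that it balances the learning of easy and hard features.

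The closest computational result is that of \citet{arnaboldi}. For Gaussian inputs, they show that updates of SAM type implement nonlinear transformations of the label, and can thereby learn much faster than one-pass SGD. Every transformation of a binary label is affine, so the gain in our setting has a different source, namely the distribution of the inputs. The underlying preference for hyperplanes that avoid the data is the low-density separation principle of semi-supervised learning~\citep{chapelle}.

\subsection{Adversarial robustness}
\citet{wei} and \citet{zhang} compare SAM and AT in the linear robust/non-robust feature model of \citet{tsipras}. Whether SAM promotes robust features in deep networks is still disputed~\citep{crawford}. For AT, robust feature learning has been proved in a sparse coding model~\citep{allenzhu}. \citet{liu} show that a large attack radius makes the constant classifier optimal among linear ones. They observe a similar collapse in deep networks and propose radius schedules as a remedy. In our model a robust classifier is available, and schedules do not help.

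\citet{bubeck} and \citet{degwekar} construct tasks on which robust learning is hard for all statistical query algorithms or, under cryptographic assumptions, for all efficient algorithms. Our task is easy for one of the methods being compared. It adapts the parity-of-patches problem of \citet{shalev}, and Lemma~\ref{lem:corr} is a variant of their gradient bound. We know of no earlier superpolynomial separation between SAM and AT.

\section{Intuitive understanding}
This section is informal. Consider a sigmoid neuron $\sigma(w\cdot x)$. Its sensitivities to the input and to the weights are
\begin{equation}
\|\nabla_x\sigma(w\cdot x)\|=\sigma'(w\cdot x)\,\|w\|,
\qquad
\|\nabla_w\sigma(w\cdot x)\|=\sigma'(w\cdot x)\,\|x\|.
\end{equation}
AT penalizes the first quantity and SAM penalizes the second. Both are small when the neuron is saturated on all the data, which is why the two methods can favor similar solutions.

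They behave in opposite ways near $w=0$. The input sensitivity is \textit{smallest} there. On its way to saturation, a neuron has to cross a linear regime in which it is more vulnerable than at the start. AT pays this price only if the label offers a reward, and for a parity the reward is exponentially small until saturation is almost complete. A smaller attack radius lowers the barrier but supplies no reward.

The weight sensitivity is \textit{largest} at $w=0$, so SAM pushes the neuron outward. The push is strongest along a direction in which the data stay away from zero, and weight decay removes the other components. The neuron thus becomes a robust detector first, after which the label is easy to learn.

\section{Theoretical analysis}
We first define the data, the network and the training rules. We then analyze ST, AT and SAM in turn, and compare them at the end.

\subsection{A binary classification model}\label{sec:model}
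Let $k=4\lfloor 10^{-6}d\rfloor$ and $\eta=1/d$, and let $u\in\mathbb R^d$ be an unknown unit vector. An input $x=(x_0,x_1,\dots,x_k)$ consists of a scalar and $k$ patches:
\begin{equation}
x_t=\tau_tu+\xi_t\quad(1\le t\le k),\qquad s_t=\mathrm{sgn}(\tau_t),\qquad y=\prod_{t=1}^ks_t,\qquad x_0=\eta y .
\end{equation}
Here $\tau_t$ is uniform on $[-3,-2]\cup[2,3]$ and $\xi_t\sim\mathcal N(0,I-uu^\top)$, all independently. The bits $s_t$ are the \textit{robust features}, and $x_0$ is the \textit{non-robust feature}. The robust accuracy at radius $\epsilon$ is
\[
\Acc_\epsilon(\theta)=\Pr\big[yf_\theta(x+\delta)>0\text{ whenever }|\delta_0|\le\epsilon\text{ and }\|\delta_t\|_2\le\epsilon\text{ for all }t\big].
\]
In particular, $\Acc_0$ is the natural accuracy.

The network has one filter, sum pooling and a residual readout:
\begin{equation}
f_\theta(x)=c\,h+a\cdot\Psi(h)+vx_0,\qquad h=\sum_{t=1}^k\sigma(w\cdot x_t),
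\end{equation}
where $\sigma(z)=\mathrm{erf}(z/\sqrt2)$ and $\Psi(h)=(\cos\frac{\pi h}2,\sin\frac{\pi h}2)$. The skip coefficient $c>0$ is fixed. The weights $\theta=(w,a,v)\in\mathbb R^d\times\mathbb R^2\times\mathbb R$ start at $(w_0,0,0)$.

We use the hinge loss $\ell(q)=\max(0,1-q)$ and the weight decay $\mathcal R(\theta)=\frac\lambda2\|w\|^2+\|a\|^2+v^2$. Each step draws a fresh example and sets
\begin{equation}
\theta_{n+1}=\theta_n-\alpha\big(\mathbf g_n+\nabla\mathcal R(\theta_n)\big).
\end{equation}
Writing $\mathbf g(\theta;x)=\nabla_\theta\ell(yf_\theta(x))$, the three methods are the following.
\begin{itemize}
\item \textbf{ST}: $\mathbf g_n=\mathbf g(\theta_n;x)$.
\item \textbf{AT}: $\mathbf g_n=\mathbf g(\theta_n;x+\delta)$, where $\delta$ is any maximizer of the loss subject to $|\delta_0|\le\epsilon_n$ and $\delta_t\in K_n$ for all $t\ge1$.
\item \textbf{SAM}: $\mathbf g_n=\mathbf g\big(\theta_n+\rho\,\mathbf g(\theta_n;x)/\|\mathbf g(\theta_n;x)\|;\,x\big)$.
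\end{itemize}
An \textit{attack schedule} chooses $\epsilon_n\in[0,3]$ and a compact symmetric set $K_n$ that contains $0$ and lies in the Euclidean ball of radius $3$. The choice is made before the current example is drawn, and may depend on $u$ and on the whole past.

Fix a target radius $\epsilon\in(0,2)$. For a sufficiently large constant $C=C(\epsilon)$, we take
\begin{equation}\label{eq:hyper}
c=d^{-C},\qquad \rho=c^{30},\qquad \lambda=\rho c^3,\qquad \alpha=\rho^4 .
\end{equation}
We have not optimized these exponents. All theorems assume that $d$ is sufficiently large, and all except Theorem~\ref{thm:any} hold for every $u$.

\subsection{Standard training (ST)}
Standard training learns the non-robust feature and relies on it entirely.

\begin{theorem}[Standard training]\label{thm:st}
In the model above, let $\|w_0\|\le1/10$. With probability at least $1-e^{-d}$, every ST iterate with $1/\alpha\le n\le e^d$ satisfies
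\[
\Acc_0(\theta_n)=1\qquad\text{and}\qquad\Acc_{2/d}(\theta_n)=0 .
\]
\end{theorem}

\subsection{Adversarial training (AT)}
An attack can stop the network from using $x_0$, but it does not lead the filter to saturation.

\begin{theorem}[Adversarial training]\label{thm:at}
In the model above, let $\|w_0\|\le1/10$ and fix any attack schedule. With probability at least $1-e^{-d}$, every AT iterate with $n\le e^d$ satisfies
\[
\|w_n\|\le\tfrac15\qquad\text{and}\qquad\Acc_{1/d}(\theta_n)\le\tfrac12+e^{-\Omega(d)} .
\]
This holds for every $\lambda\in[e^{-\sqrt d},c]$ and $\alpha\in(0,c\lambda^3]$, and in particular for the values in~\eqref{eq:hyper}.
\end{theorem}

One may ask whether a different network would help. For noise-free training from a zero-output initialization, it does not. Such initializations include a zero last layer and the difference of two identical networks. Since an adversarial loss $\mathcal L$ need not be differentiable, we call an absolutely continuous curve a \textit{gradient flow} if $\mathcal L(\theta(t))+\int_0^t\|\dot\theta\|^2\le\mathcal L(\theta(0))$ for all $t$.

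\begin{theorem}[Other architectures]\label{thm:any}
Fix a constant $p$. Let $F(\theta;x)$ be a continuous model and $\theta^\circ$ a parameter, both independent of $u$, with $F(\theta^\circ;\cdot)\equiv0$. Suppose that for $\|\theta-\theta^\circ\|\le1$ the first three $\theta$-derivatives of $F$ are continuous and have Frobenius norm at most $(d+\|x\|)^p$. Let
\[
\mathcal L(\theta)=\E\sup_{\delta\in\mathcal S}\ell\big(yF(\theta;x+\delta)\big),
\]
where $\ell$ is any convex $1$-Lipschitz loss and $\mathcal S$ is any set of perturbations of norm at most $d^p$ that contains $(\pm\eta,0,\dots,0)$. For all but an $e^{-\Omega(d)}$ fraction of directions $u$, every gradient flow of $\mathcal L$ started within distance $e^{-k}$ of $\theta^\circ$ satisfies
\[
\|\theta(t)-\theta^\circ\|\le e^{-k/8}\quad\text{and}\quad\mathcal L(\theta(t))\ge\ell(0)-e^{-\Omega(d)}\qquad\text{for all }t\le e^{k/9}.
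\]
\end{theorem}

\subsection{Sharpness-Aware Minimization (SAM)}
We return to the network of Section~\ref{sec:model}. SAM needs no initial correlation with $u$, and it succeeds even from $w_0=0$.

\begin{theorem}[Sharpness-aware minimization]\label{thm:sam}
In the model above, let $\|w_0\|\le1$. Run SAM for $T\ge\rho^{-8}=d^{O(1)}$ steps and draw $n$ uniformly from $\{0,\dots,T-1\}$. With probability at least $1-1/d$,
\[
\Acc_0(\theta_n)\ge\Acc_\epsilon(\theta_n)\ge1-d^{-3}.
\]
\end{theorem}

The next theorem shows that the filter is learned without help from the parity or from the trained readout.

\begin{theorem}[Label-free feature learning]\label{thm:free}
Replace the parity by any label $y=Y(s)\in\{\pm1\}$ with $Y(-s)=Y(s)$. Run SAM as in Theorem~\ref{thm:sam}, perturbing all weights but updating only $w$. With probability at least $1-1/d$, there is a sign $\varsigma\in\{\pm1\}$ such that
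\[
\Pr\big[\,|\sigma(w_n\cdot(x_t+\delta_t))-\varsigma s_t|\le d^{-4}\text{ for all }t\text{ and all }\|\delta_t\|\le\epsilon\,\big]\ge1-d^{-3}.
\]
\end{theorem}

Even a constant label is allowed here. Any classifier built on the signs of these activations has robust accuracy within $d^{-3}$ of its natural accuracy.

\subsection{Relation between SAM and AT}
We can now state the separation, together with the optimality of the radius.

\begin{theorem}\label{thm:rel}
Fix $\epsilon\in(0,2)$ and train the model above with the hyper-parameters~\eqref{eq:hyper} from $\|w_0\|\le1/10$. With probability $1-o(1)$, SAM outputs a classifier with $\Acc_\epsilon=1-o(1)$ after $d^{O(1)}$ steps, whereas AT under any given attack schedule has $\Acc_\epsilon\le\frac12+o(1)$ throughout its first $e^d$ steps. Moreover, for $\epsilon'\in(2,3)$, every classifier has robust accuracy at most $\frac12+\frac12(3-\epsilon')^k$ at radius $\epsilon'$.
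\end{theorem}

Thus the conversion between radii that \citet{wei} found in a linear model has no counterpart here, since no attack schedule reproduces the effect of SAM. This answers \textbf{RQ1} and \textbf{RQ2}. The proofs are given in Appendix~\ref{app}.

\section{Conclusion}
We have constructed a task on which SAM finds a nearly optimally robust classifier in polynomial time, while AT on the same network, with the same initialization and hyper-parameters, needs exponentially many steps. The robustness reached by AT is therefore not an upper bound on that reached by SAM. Weight perturbation can make a neuron robust before the neuron is useful.

The result is a separation and does not describe typical data. The readout is suited to parity, and the polynomial has a high degree. Other algorithms can also solve the task, since $u$ is the top principal component of a patch. Our lower bounds do not cover large step sizes, large initial filters, inexact attacks, or stochastic training of other architectures. It remains open how much of the robustness of SAM in practice is due to this mechanism.

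\appendix
\section{Proofs}\label{app}

\subsection{Notation and basic facts}
We write $X\lesssim Y$ if $X\le d^{K}Y$ for large $d$, where $K$ may depend on $\epsilon$ but not on $C$. A quantity of norm $\lesssim Y$ is denoted by $O^*(Y)$. We use finitely many such bounds and choose $C$ last, so every $O^*(\sqrt c)$ term is at most $d^{-3}$.

For a filter $w$, put
\[
R=u\cdot w,\qquad b=\|w-Ru\|,\qquad \vartheta=|R|/\sqrt{1+b^2}.
\]
The pre-activations are $z_t=w\cdot x_t=R\tau_t+bg_t$, with independent standard normal $g_t$. We drop the index $t$ for a generic patch. We have $\nabla_wf=SG$, where
\[
S=c+a\cdot\Psi'(h),\qquad G=\sum_t\sigma'(z_t)x_t .
\]
Let $\kappa(z)=\sin(\pi\sigma(z)/2)$ and $\beta=\beta(R,b)=\E\,\kappa(R|\tau|+bg)$.

\begin{lemma}\label{lem:beta}
We have $\E[yh]=0$, $\E[y\Psi(h)]=(\beta^k,0)$ and $|\beta|\le\min(1,4|R|)$. If $R\ge0$, then $\beta\ge0$, $\partial_b\beta\le0$ and $\partial_R\beta\ge c_0e^{-18\vartheta^2}/\sqrt{1+b^2}$ for an absolute constant $c_0>0$.
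\end{lemma}
\begin{proof}
The label is uniform and independent of each single patch, so $\E[yh]=0$. By symmetry, $\E[se^{i\pi\sigma(z)/2}]=i\beta$. Since $4$ divides $k$, independence gives $\E[ye^{i\pi h/2}]=\beta^k$.

The function $\kappa'=\frac\pi2\cos(\pi\sigma/2)\sigma'$ is positive, even, decreasing in $|z|$ and at most $\sqrt{\pi/2}$. Hence $0\le\partial_R\beta\le4$, and $\beta(0,b)=0$. For $m\ge0$ and $g>0$ we have $\kappa'(m+bg)\le\kappa'(m-bg)$. Pairing $g$ with $-g$ gives $\partial_b\beta=\E[g\kappa'(R|\tau|+bg)]\le0$.

Finally, $\cos(\pi\sigma/2)\ge1-|\sigma|$, so $\kappa'(z)$ is at least a constant times $e^{-2z^2}$. The last claim follows from $\E e^{-2(m+bg)^2}=(1+4b^2)^{-1/2}e^{-2m^2/(1+4b^2)}$ with $m\le3R$.
\end{proof}

\subsection{Proof for Theorems~\ref{thm:st} and~\ref{thm:at}}
We analyze AT, of which ST is the case $\epsilon_n=0$, $K_n=\{0\}$. A tilde marks a quantity evaluated on the attacked input.

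\paragraph{Step 1: the updates.}
Suppose that $\|a\|\le1/2$ and $|v|\le\eta$. Then $|f|<1$ on all allowed inputs, so the hinge loss is linear and the attack treats $x_0$ and the patches separately. The updates are
\[
w\leftarrow(1-\alpha\lambda)w+\alpha y\tilde S\tilde G,\qquad
a\leftarrow(1-2\alpha)a+\alpha y\Psi(\tilde h),\qquad
v\leftarrow(1-2\alpha)v+\alpha y\tilde x_0 .
\]
Here $|\tilde x_0|\le4$, and $y\tilde x_0=\eta-\epsilon_n\,\mathrm{sgn}(v)$ when $v\ne0$. Both bounds on $a$ and $v$ are therefore preserved, and they hold at every step.

The attack is at least as strong as leaving the patches unchanged. By Lemma~\ref{lem:beta}, this gives
\begin{equation}\label{eq:inner}
\E[y\,a\cdot\Psi(\tilde h)]\le2ck+(4/5)^k\qquad\text{if }\|w\|\le1/5 .
\end{equation}

\paragraph{Step 2: the barrier.}
\begin{lemma}\label{lem:barrier}
If $1/10\le\|w\|\le1/5$, then
\[
\E[y\,a\cdot\Psi(\tilde h)]\le e^{-\Omega(k)}\qquad\text{and}\qquad\E[y\tilde S\,w\cdot\tilde G]\le4k\|a\| .
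\]
\end{lemma}
\begin{proof}
Let $r=\max_{\delta\in K_n}w\cdot\delta\in[0,3/5]$. The attack that replaces each $z_t$ by $z_t-yr$ is feasible, and its pooled value $h^\circ$ minimizes $yh$ over all attacks. By optimality of $\tilde h$,
\[
y\,a\cdot\Psi(\tilde h)\le y\,a\cdot\Psi(h^\circ)+c\,y(h^\circ-\tilde h)\le y\,a\cdot\Psi(h^\circ).
\]
For $\varsigma=\pm1$, let $\chi_\varsigma=e^{i\pi\sigma(z-\varsigma r)/2}$. Since $\mathbf 1\{y=\varsigma\}=\frac12(1+\varsigma\prod_ts_t)$,
\[
\E\big[ye^{i\pi h^\circ/2}\big]=\frac12\sum_{\varsigma=\pm1}\Big(\varsigma\,(\E\chi_\varsigma)^k+(\E[s\chi_\varsigma])^k\Big).
\]
The variable $\chi_\varsigma$ has modulus one and is not constant. The same is true of $s\chi_\varsigma$, because $\chi_\varsigma$ has positive real part. So both expectations have modulus less than one. They are continuous in $(R,b,r)$, which ranges over a compact set independent of $d$. This proves the first claim.

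For the second claim, write $w\cdot\tilde G=\sum_t\omega(\tilde z_t)$, where $\omega(z)=z\sigma'(z)$ satisfies $|\omega|\le1$. If $\frac\pi2\|a\|\ge c$, then $|\tilde S|\le\pi\|a\|$ and we are done. Otherwise $ch+a\cdot\Psi(h)$ is strictly increasing in $h$, which forces $\tilde z_t=z_t-yr$ for all $t$. Since $|\tilde S-c|\le\frac\pi2\|a\|$, it remains to show that
\[
\E[y\,\omega(z-yr)]=-\E\,\omega(z+r)\le0 .
\]
The equality uses the independence of $y$ and $z$ and the symmetry of $z$. Put $\Sigma=1+b^2$. Then $\E_g\,\omega(q+bg)=\sqrt{2/\pi}\,\Sigma^{-3/2}qe^{-q^2/(2\Sigma)}$. Condition on $m=|R\tau|\le3/5$ and average over $q=r\pm m$. The result is a positive multiple of
\[
r-m\tanh(rm/\Sigma)\ge r(1-m^2)\ge0 .\qedhere
\]
\end{proof}

\paragraph{Step 3: the trap.}
We use a drift argument in the style of \citet{hajek}. Let $n_*$ be the first step with $\|w_n\|>1/5$. Put $\mu=\lambda/100$ and $\psi(a)=(\|a\|^2+\lambda^4)^{1/2}$, and consider the potentials
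\[
Y^{(1)}=\|a\|^2,\qquad Y^{(2)}=\|w\|^2+4k\psi(a).
\]
For $n<n_*$, their first-order increments are $\alpha X^{(1)}_n$ and $\alpha X^{(2)}_n$, where
\[
X^{(1)}=2y\,a\cdot\Psi(\tilde h)-4\|a\|^2,\qquad
X^{(2)}=2y\tilde S\,w\cdot\tilde G-2\lambda\|w\|^2+\frac{2kX^{(1)}}{\psi(a)} .
\]
Set both to zero for $n\ge n_*$. They are bounded in absolute value by some $D=O(k)$.

Except with probability $e^{-\Omega(d^2)}$, all patches drawn in $e^d$ steps have norm at most $d$. As $\|\nabla^2\psi\|\le\lambda^{-2}$, the second-order increments are then $O^*(\alpha^2/\lambda^2)\le\alpha\mu/2$. So for either potential,
\begin{equation}\label{eq:inc}
Y_{n+1}\le Y_n+\alpha(X_n+\mu/2)\qquad(n<n_*).
\end{equation}
Let $\E_n$ denote expectation given the past. By Azuma's inequality, for each $i<j$ the bound
\begin{equation}\label{eq:azuma}
\sum_{n=i}^{j-1}(X_n-\E_nX_n)\le\frac{\mu(j-i)}2+\frac\mu\alpha
\end{equation}
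fails with probability at most $\exp(-\mu^2/(4\alpha D^2))\le e^{-d^2}$. Hence, with probability at least $1-e^{-d}$, \eqref{eq:inc} and~\eqref{eq:azuma} hold for both potentials at all times up to $e^d$. We work on this event.

Suppose that $Y_0\le\bar Y$, and that $\E_nX_n\le-\mu$ whenever $Y_n>\bar Y$ and $n<n_*$. An excursion above $\bar Y$ starts at a height of at most $\bar Y+\alpha(D+\mu)\le\bar Y+\mu$. By~\eqref{eq:inc} and~\eqref{eq:azuma}, it then gains at most $\mu$. So $Y_n\le\bar Y+2\mu$ for all $n\le\min(n_*,e^d)$.

By~\eqref{eq:inner}, this applies to $Y^{(1)}$ with $\bar Y=2ck$. Thus
\begin{equation}\label{eq:asmall}
\|a_n\|^2\le3ck\qquad\text{and}\qquad4k\psi(a_n)\le1/100 .
\end{equation}
Now take $Y^{(2)}$ and $\bar Y=1/50$. If $Y^{(2)}_n>1/50$, then $\|w_n\|\ge1/10$ by~\eqref{eq:asmall}. Lemma~\ref{lem:barrier} and the inequality $\|a\|^2/\psi(a)\ge\|a\|-\lambda^2$ give
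\[
\E_nX^{(2)}_n\le8k\|a\|-\frac\lambda{50}+\frac{4ke^{-\Omega(k)}}{\lambda^2}-8k\|a\|+8k\lambda^2\le-\mu,
\]
where we used $e^{-\sqrt d}\le\lambda\le c$. Hence $\|w_n\|^2\le1/50+2\mu<1/25$ for $n\le\min(n_*,e^d)$, and so $n_*>e^d$.

\paragraph{Step 4: accuracy inside the trap.}
\begin{lemma}\label{lem:tv}
If $\|w\|\le1/5$, then $|\E[yH(h)]|\le e^{-\Omega(k)}$ for every measurable $H:\mathbb R\to[-1,1]$.
\end{lemma}
\begin{proof}
The case $w=0$ is trivial. Otherwise let $\zeta=z/\|w\|$ and $W=\sigma(z)/\|w\|$. Then $|W|\le|\zeta|$ and $\E\zeta^2\le9$. One of $|R|/\|w\|$ and $b/\|w\|$ is at least $1/\sqrt2$, so the density of $\zeta$ is at most $1$. By a change of variables, the density $q$ of $W$ satisfies $\|q\|_2^2\le\E[1/\sigma'(z)]=O(1)$.

Let $q_s$ be the density of the signed measure $\E[s\mathbf 1\{W\in\cdot\}]$. Then $|q_s|\le q$, and $\hat q_s(\xi)=\E[se^{i\xi W}]$. For $|\xi|\le1/6$, we have $|\hat q_s(\xi)|\le|\xi|\,\E|W|\le1/2$.

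For $|\xi|\ge1/6$, there is a phase $\phi$ with $|\hat q_s(\xi)|\le\E|\cos(\xi W-\phi)|$. The set of $t\in[-6,6]$ with $|\cos(\xi t-\phi)|\ge1-\gamma$ has length $O(\sqrt\gamma)$. By Cauchy--Schwarz, it contains $W$ with probability at most $1/4$ when $\gamma$ is a small absolute constant. Also $\Pr[|W|>6]\le1/4$. Therefore $\|\hat q_s\|_\infty\le1-\gamma/2$.

The signed measure $\E[y\mathbf 1\{h/\|w\|\in\cdot\}]$ has density $q_s^{*k}$, whose $L^2$ norm is $O((1-\gamma/2)^{k-1})$ by Plancherel's theorem. Splitting at $|h|/\|w\|=\Lambda$ gives
\[
|\E[yH(h)]|\le O\big(\sqrt\Lambda\,(1-\gamma/2)^{k-1}\big)+3k/\Lambda .
\]
Taking $\Lambda=(1-\gamma/2)^{-k}$ proves the lemma.
\end{proof}

The perturbation $\delta_0=-x_0$ has size $1/d$ and makes the output a function of $h$. Step 3 and Lemma~\ref{lem:tv} now prove Theorem~\ref{thm:at}.

Under ST, $v_n=\frac\eta2(1-(1-2\alpha)^n)\ge\eta/4$ for $n\ge1/\alpha$. By~\eqref{eq:asmall}, $|ch+a\cdot\Psi(h)|\le ck+\sqrt{3ck}<\eta^2/4$. So the prediction is correct on every natural input, and it is wrong after the perturbation $\delta_0=-2x_0$. This proves Theorem~\ref{thm:st}. \hfill$\square$

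\subsection{Proof for Theorem~\ref{thm:any}}
Let $X=(x_1,\dots,x_k)$, and let $\Gamma$ be the standard Gaussian measure on $\mathbb R^{kd}$.

\begin{lemma}\label{lem:corr}
For $u$ uniform on the sphere and any vector-valued $\Phi\in L^2(\Gamma)$,
\[
\E_u\big\|\E[y\Phi(X)\mid u]\big\|^2\le e^{-k}\,\E_\Gamma\|\Phi\|^2 .
\]
\end{lemma}
\begin{proof}
It suffices to treat scalar $\Phi$. Let $q(t)$ be $\mathrm{sgn}(t)$ times the ratio of the density of $\tau$ to the standard normal density. Then $\E[y\Phi(X)\mid u]=\langle Q_u,\Phi\rangle_\Gamma$, where $Q_u=\prod_tq(u\cdot x_t)$.

The function $q$ is odd, and $\E q(g)^2\le\frac12\sqrt{2\pi}e^{9/2}\le113$. Its Hermite expansion therefore gives $|\langle Q_u,Q_{u'}\rangle_\Gamma|\le(113|u\cdot u'|)^k$. Since $k$ is even, $\E_{u'}|u\cdot u'|^k\le(k/d)^{k/2}$. By Schur's test, the integral operator on the sphere with kernel $\langle Q_u,Q_{u'}\rangle_\Gamma$ has norm at most $(113^2k/d)^{k/2}\le e^{-k}$. This operator equals $\mathcal T\mathcal T^*$, where $(\mathcal T\Phi)(u)=\langle Q_u,\Phi\rangle_\Gamma$. Hence $\|\mathcal T\|^2\le e^{-k}$.
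\end{proof}

Let $H_u(\theta)=\E[yF(\theta;(0,X))\mid u]$ and $r=e^{-k/8}$. The adversary can erase $x_0$, so Jensen's inequality gives $\mathcal L(\theta)\ge\ell(0)-|H_u(\theta)|$.

Apply Lemma~\ref{lem:corr} and Markov's inequality to the first two derivatives of $F$ at $\theta^\circ$. Outside a fraction $d^{O(1)}e^{-k/2}$ of directions, both $\nabla H_u(\theta^\circ)$ and $\nabla^2H_u(\theta^\circ)$ have norm at most $r^2$. The third derivative is bounded by $d^{O(1)}$, and $H_u(\theta^\circ)=0$. By Taylor's theorem,
\[
\mathcal L(\theta)\ge\ell(0)-d^{O(1)}r^3\qquad\text{whenever }\|\theta-\theta^\circ\|\le r .
\]
Also $\mathcal L(\theta(0))\le\ell(0)+d^{O(1)}e^{-k}\le\ell(0)+r^3$. If the flow first reaches distance $r$ from $\theta^\circ$ at time $t$, then
\[
r^2/4\le\|\theta(t)-\theta(0)\|^2\le t\int_0^t\|\dot\theta\|^2\le t\,d^{O(1)}r^3 .
\]
Hence $t\ge e^{k/8}/d^{O(1)}>e^{k/9}$, and both conclusions follow. \hfill$\square$

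\subsection{Proof for Theorem~\ref{thm:sam}}
Let $L=8/(2-\epsilon)$, and call $w$ \textit{aligned} if $\vartheta\ge L\sqrt{\log d}$. We show that SAM spends almost all its time near stationary points of a smooth function $J$. Each such point is either aligned or close to the hyperplane $R=0$, and SAM rarely stays at points of the second kind.

\paragraph{Step 1: the mean update.}
Let $\Theta=\{\|a\|\le1/2,\ |v|\le\eta\}$. Within distance $\rho$ of $\Theta$ we have $|f(x)|<1$, so the hinge loss is linear. Thus $\theta_{n+1}=\theta_n+\alpha U_n$, where
\[
U=y\,\nabla f\big(\theta-\rho y\,\nabla f(\theta)/N\big)-\nabla\mathcal R(\theta),\qquad
N=\|\nabla f(\theta)\|=\sqrt{1+\eta^2+S^2\|G\|^2}.
\]
Since $\|\Psi\|=1$ and $yx_0=\eta$, the iterates stay in $\Theta$.

On this neighborhood, each $\theta$-derivative of $f$ of fixed order is bounded by a polynomial in $k+\|x\|$, uniformly in $w$. The same holds for $N$ and $\nabla f/N$, because $N\ge1$. All these quantities therefore have moments $\lesssim1$. Moreover, $\lambda w_n$ is a convex combination of $\lambda w_0$ and the past vectors $y\nabla_wf$. By Minkowski's inequality,
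\begin{equation}\label{eq:moments}
\E\|\lambda w_n\|^3\lesssim1\qquad\text{and}\qquad\E\|U_n\|^3\lesssim1 .
\end{equation}

Let $\bar N=\E N$ and $\bar U=\E U$, as functions of $\theta$. Note that $\nabla N=\nabla^2f\,\nabla f/N$. Taylor's theorem in $\rho$ with integral remainder, together with Lemma~\ref{lem:beta}, gives
\begin{equation}\label{eq:mean}
\bar U=-\nabla J+\mathcal E,\qquad J=-a_1\beta^k-\eta v+\rho\bar N+\mathcal R,\qquad\|\mathcal E\|+\|\nabla\mathcal E\|\lesssim\rho^2 .
\end{equation}
Here $a_1$ is the first coordinate of $a$, and $\|\nabla^2J\|\lesssim1$ on $\Theta$.

Reflecting all patches across $u^\perp$ preserves the law of $(x,y)$, since $k$ is even. So $J$ and $\bar N$ are even in $R$, while $u\cdot\bar U$ and $u\cdot\mathcal E$ are odd in $R$. In particular,
\begin{equation}\label{eq:odd}
|u\cdot\bar U|\lesssim|R|\qquad\text{on }\Theta .
\end{equation}

\paragraph{Step 2: the label-free term.}
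Let $V(R,b)=\E\|G\|^2$ and $\varrho=\rho c^2/(2\sqrt{1+\eta^2})$. At $a=0$, expanding the square root in $N$ shows that the first two $w$-derivatives of $\rho\bar N-\varrho V$ are $O^*(\rho c^4)$. Changing $a$ alters them by $O^*(\rho\|a\|)$. Hence
\begin{equation}\label{eq:expand}
\|\nabla_w(\rho\bar N-\varrho V)\|+\|\nabla_w^2(\rho\bar N-\varrho V)\|\lesssim c\lambda\qquad\text{if }\|a\|\lesssim c^5 .
\end{equation}
Define $A$ and $B$ by $\partial_RV=-AR$ and $\partial_bV=-Bb$. They are the rates at which this term expands the signal and noise components of the filter.

\begin{lemma}\label{lem:AB}
Let $P=1+2b^2$. For every $w$, we have $A\ge3B$ and $A\ge P^{-3/2}e^{-9\vartheta^2}$.
\end{lemma}
\begin{proof}
By symmetry, $\E[\sigma'(z_t)x_t]=0$, so $V=\frac{2k}\pi\E[e^{-z^2}(\tau^2+g^2+d-2)]$. With $m=R\tau$, integration over $g$ gives $V=\frac{2k}\pi\E_\tau[QM]$, where
\[
Q=P^{-1/2}e^{-m^2/P},\qquad M=d-2+\tau^2+\frac1P+\frac{2(P-1)m^2}{P^2}.
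\]
We differentiate, using $\tau^2\ge4$ and $b^{-1}\partial_b=4\partial_P$:
\begin{align*}
-\frac{\partial_R(QM)}R&=\frac{2Q}P\,\tau^2\Big(M-\frac{2(P-1)}P\Big)\ge\frac{2Q}P\cdot4(M-2),\\
-\frac{\partial_b(QM)}b&=\frac{2Q}P\Big(M+\frac2P-\frac{2m^2}P\Big(M-2+\frac4P\Big)\Big)\le\frac{2Q}P\,(M+2).
\end{align*}
Since $M\ge d\ge14$, we have $4(M-2)\ge3(M+2)$, which gives the first claim. The second follows from $m^2/P\le9\vartheta^2$.
\end{proof}

\paragraph{Step 3: near-stationary points.}
Call $\theta\in\Theta$ \textit{near-stationary} if $\|\nabla J(\theta)\|\le\rho c^9$. At such a point, the $a$-component of $\nabla J$ gives
\begin{equation}\label{eq:a}
a=(\beta^k/2,\,0)+O^*(\rho).
\end{equation}

\begin{lemma}\label{lem:stat}
If $\theta$ is near-stationary and $w$ is not aligned, then
\[
\|a\|\lesssim c^5,\qquad b\lesssim1/c,\qquad\varrho A\ge2\lambda,\qquad|R|\le1/8 .
\]
\end{lemma}
\begin{proof}
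By symmetry, assume $R\ge0$. Suppose first that $\beta^k\ge c^5$. By~\eqref{eq:a}, the $w$-component of $\nabla J$ gives
\[
\tfrac k2\beta^{2k-1}\nabla_w\beta-\lambda w=O^*(\rho).
\]
In the direction of $w-Ru$, the inequality $\partial_b\beta\le0$ yields $\lambda b\lesssim\rho$, so $b\lesssim c^{-3}$. As $w$ is not aligned, $R\lesssim c^{-3}$ as well, and $\partial_R\beta\gtrsim c^3$ by Lemma~\ref{lem:beta}. The direction $u$ now gives $c^{10}c^3\lesssim\lambda R+\rho\lesssim c^{30}$, a contradiction.

Hence $\beta^k<c^5$. It follows that $\|a\|\lesssim c^5$ and $\beta^{k-1}\le c^4$. By~\eqref{eq:expand} and~\eqref{eq:a},
\[
\tfrac k2\beta^{2k-1}\nabla_w\beta-\varrho\nabla_wV-\lambda w=O^*(c\lambda).
\]
Since $\partial_R\beta\ge0\ge\partial_b\beta$, this implies
\begin{equation}\label{eq:two}
(\varrho A-\lambda)R\le O^*(c\lambda),\qquad(\lambda-\varrho B)b\le O^*(c\lambda).
\end{equation}
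We have $|Bb|=|\partial_bV|\lesssim1$ and $\varrho\le\lambda/c$, so the second inequality gives $b\lesssim1/c$.

If $b\ge1$, the same inequality gives $\varrho B\ge2\lambda/3$, and then $\varrho A\ge2\lambda$ by Lemma~\ref{lem:AB}. If $b<1$, that lemma gives $A\gtrsim1$, because $w$ is not aligned. Then $\varrho A\gtrsim\lambda/c$, and again $\varrho A\ge2\lambda$. In both cases, the first inequality in~\eqref{eq:two} yields $R\lesssim c$.
\end{proof}

Let $\mathcal G$ be the set of aligned near-stationary points, $\mathcal B$ the set of the other near-stationary points, and $\mathcal M$ the rest of $\Theta$. Write $p_{\mathcal B}$ and $p_{\mathcal M}$ for the probabilities that the random iterate lies in $\mathcal B$ and $\mathcal M$.

\paragraph{Step 4: most iterates are near-stationary.}
This is the standard descent argument~\citep{ghadimi}. By~\eqref{eq:moments} and~\eqref{eq:mean},
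\[
\E J(\theta_{n+1})\le\E J(\theta_n)-\tfrac\alpha2\,\E\|\nabla J(\theta_n)\|^2+O^*(\alpha\rho^4+\alpha^2).
\]
We have $J(\theta_0)\le1$, $J\ge-1$ and $\alpha T\ge\rho^{-4}$. So the average of $\E\|\nabla J(\theta_n)\|^2$ over $n<T$ is $\lesssim\rho^4$. Markov's inequality gives
\begin{equation}\label{eq:pM}
p_{\mathcal M}\lesssim\rho^2c^{-18}=\rho c^{12}.
\end{equation}

\paragraph{Step 5: few iterates lie in $\mathcal B$.}
Sampling noise moves the iterates away from saddle points, as in \citet{ge}. We give a direct argument. Write $R_{n+1}=R_n+\alpha Z_n$ with $Z_n=u\cdot U_n$. We claim that on $\mathcal B$,
\begin{equation}\label{eq:saddle}
R\,\E_nZ\ge\lambda R^2/2\qquad\text{and}\qquad c^3\lesssim\E_nZ^2\lesssim1 .
\end{equation}
Indeed, by~\eqref{eq:mean},
\[
\E_nZ=(\varrho A-\lambda)R+a_1k\beta^{k-1}\partial_R\beta+\big[\partial_R(\varrho V-\rho\bar N)+u\cdot\mathcal E\big].
\]
The coefficient $\varrho A-\lambda$ is at least $\lambda$. The second term is $O^*(2^{-k}|R|)$, since $|\beta|\le4|R|\le1/2$. The bracket vanishes at $R=0$, so it is $O^*(c\lambda|R|)$ by~\eqref{eq:mean} and~\eqref{eq:expand}. This proves the first part of~\eqref{eq:saddle}.

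For the second part, $Z$ differs from $yS\,u\cdot G$ by $O^*(\rho)$ in $L^2$. On $\mathcal B$ we have $S\ge c/2$ and
\[
\E(u\cdot G)^2=\tfrac{2k}\pi\,\E[\tau^2e^{-z^2}]\ge P^{-1/2}\gtrsim c .
\]
This gives the lower bound, and the upper bound follows from the moment bounds in Step 1.

Now let $\varphi(R)=\log(\nu^2+R^2)$ with $\nu^2=\alpha/(c\lambda)\in[\alpha,1]$. Then $|\varphi''|\le2/(\nu^2+R^2)$ and $|\varphi'''|\le12\nu^{-3}$. Since $\alpha^2\nu^{-3}\le\sqrt\alpha=\rho^2$, Taylor's theorem and~\eqref{eq:moments} give
\begin{equation}\label{eq:log}
\frac{\E[\varphi(R_{n+1})-\varphi(R_n)]}\alpha\ge\E I_n-O^*(\rho^2),\qquad
I_n=\varphi'(R_n)\,\E_nZ_n+\frac\alpha2\varphi''(R_n)\,\E_nZ_n^2 .
\end{equation}
We bound $I_n$ on each of the three sets, using $\E_nZ^2\lesssim1+\lambda^2R^2$.
\begin{itemize}
\item On $\mathcal M$, \eqref{eq:odd} and $\nu^2\ge\alpha$ give $|I_n|\lesssim1$.
\item On $\mathcal G$, we have $|R|\ge1$ and $|\E_nZ|\lesssim\rho c^9$. So $|I_n|\lesssim\rho c^9+\alpha\lesssim\rho c^9$.
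\item On $\mathcal B$, put $q=R^2/(\nu^2+R^2)$. Then $\varphi''=2(1-q)(1-2q)/\nu^2\ge2(1-3q)/\nu^2$. By~\eqref{eq:saddle}, $3c\,\E_nZ^2\le1$ and
\[
I_n\ge\lambda q+c\lambda(1-3q)\,\E_nZ^2\ge c\lambda\,\E_nZ^2\gtrsim\rho c^7 .
\]
\end{itemize}
By Jensen's inequality and~\eqref{eq:moments}, $\E\varphi(R_T)-\varphi(R_0)=O(C\log d)\le d$. Averaging~\eqref{eq:log} over $n<T$ and using~\eqref{eq:pM}, we obtain
\[
\rho c^7p_{\mathcal B}\lesssim\frac1{\alpha T}+\rho^2+p_{\mathcal M}+\rho c^9\lesssim\rho c^9 .
\]
Hence $p_{\mathcal B}+p_{\mathcal M}\lesssim c^2$, and the random iterate lies in $\mathcal G$ with probability at least $1-1/d$.

\paragraph{Step 6: points of $\mathcal G$ are robust.}
Let $w$ be aligned and $\varsigma=\mathrm{sgn}(R)$. With probability at least $1-d^{-3}$, we have $|g_t|\le3\sqrt{\log d}$ for all $t$. On this event, every $\|\delta_t\|\le\epsilon$ satisfies
\[
\varsigma s_t\,w\cdot(x_t+\delta_t)\ge(2-\epsilon)|R|-b(|g_t|+2)\ge\sqrt{1+b^2}\,\big(5\sqrt{\log d}-2\big)\ge3\sqrt{\log d}.
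\]
Therefore
\begin{equation}\label{eq:bits}
|\sigma(w\cdot(x_t+\delta_t))-\varsigma s_t|\le d^{-4}\qquad\text{for all }t .
\end{equation}
Since $4$ divides $k$, we have $\cos(\frac\pi2\varsigma\sum_ts_t)=y$. So on this event, the pooled value $\tilde h$ of every allowed perturbation satisfies $y\cos(\pi\tilde h/2)\ge0.99$.

Taking $\delta=0$ shows that $\beta^k\ge0.9$. By~\eqref{eq:a}, $a_1\ge0.4$ and $|a_2|\lesssim\rho$. On the same event, every allowed perturbation thus satisfies
\[
yf_\theta(x+\delta)\ge0.39-|a_2|-ck-3\eta>\tfrac13 .
\]
This proves $\Acc_\epsilon(\theta)\ge1-d^{-3}$. \hfill$\square$

\subsection{Proof for Theorem~\ref{thm:free}}
Since $Y$ is even, negating all patches preserves the law of $(x,y)$, so $\E[yh]=0$. Reflecting all patches across $u^\perp$ also preserves this law. Hence the $w$-component of~\eqref{eq:mean} holds with $J(w)=\rho\bar N+\frac\lambda2\|w\|^2$, evaluated at $a=0$ and $v=0$, and~\eqref{eq:odd} holds as well.

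The functions $\bar N$ and $V$ do not depend on the label, so Step 2 is unchanged. At a near-stationary point, \eqref{eq:expand} gives~\eqref{eq:two} directly, and the rest of Lemma~\ref{lem:stat} follows from~\eqref{eq:two} as before. Steps 4 and 5 apply with the term containing $\beta$ deleted. So the random iterate is aligned with probability at least $1-1/d$. The claim is then~\eqref{eq:bits}, whose proof uses only alignment. \hfill$\square$

\subsection{Proof for Theorem~\ref{thm:rel}}
The comparison follows from Theorems~\ref{thm:at} and~\ref{thm:sam}, since $\Acc_\epsilon\le\Acc_{1/d}$.

For the last claim, let $t$ be the index that minimizes $|\tau_t|$, and reverse the signs of $\tau_t$, $y$ and $x_0$. This map is a measure-preserving involution. If $|\tau_t|\le\epsilon'$, the midpoint of the two paired inputs is an allowed perturbation of both. Their labels differ, so at most one of them is classified robustly. The remaining event $\min_t|\tau_t|>\epsilon'$ has probability $(3-\epsilon')^k$, which gives the stated bound. \hfill$\square$

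\end{document}
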